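# A Short Convergence Proof for a Cyclic Viscosity Method for Lipschitz Pseudocontractions and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghamdi, Shahzad, and Zegeye stated a strong convergence theorem for a viscosity iteration in Hilbert space. The iteration approximates a common fixed point of finitely many Lipschitz pseudocontractions that also solves finitely many inverse strongly monotone variational inequalities. We give a short, self-contained proof under their assumptions, which include the existence of a common solution and their step-size bounds; the averaging weights of the variational inequalities are understood to be positive. The proof examines a single subsequence along which the error tends to its limit superior, and it covers every contraction constant in $[0,1)$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The *variational inequality problem* for $A:C\to H$ asks for a point of

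$$\mathrm{VI}(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\ \ \forall y\in C\}. \tag{1}$$

For $\gamma>0$, we call $A$ *$\gamma$-inverse strongly accretive* (or *monotone*) if

$$\langle Ax-Ay,x-y\rangle\ge\gamma\|Ax-Ay\|^2,\quad\forall x,y\in C. \tag{2}$$

A mapping $T:C\to C$ is *pseudocontractive* if $\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2$ for all $x,y\in C$. Expanding the last square shows that this means

$$\langle(x-Tx)-(y-Ty),x-y\rangle\ge0,\quad\forall x,y\in C. \tag{3}$$

Nonexpansive (that is, 1-Lipschitz) mappings are pseudocontractive. We write $F(T)$ for the fixed point set of $T$.

For nonexpansive $T$ and inverse strongly accretive $A$, Takahashi and Toyoda [1] approximated a point of $F(T)\cap\mathrm{VI}(C,A)$ weakly, and Iiduka and Takahashi [2] did so strongly. Zegeye and Shahzad [3] allowed $T$ to be a Lipschitz pseudocontraction.

Alghamdi, Shahzad, and Zegeye [4] passed to finite families with the scheme

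$$\begin{aligned}y_n&=(1-\lambda_n)x_n+\lambda_nT_{[n]}x_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)\big(a_nx_n+b_nT_{[n]}y_n+c_nGx_n\big).\end{aligned} \tag{4}$$

Here $[n]\in\{1,\dots,M\}$ is congruent to $n$ modulo $M$, $f$ is a contraction, and $G$ averages the identity and the mappings $P_C(I-\gamma A_j)$. The scheme combines Ishikawa's step [5] with Moudafi's viscosity term [6]. Their proof of strong convergence [4, Theorem 10] rests on nine lemmas, including those of Xu [7] and Maingé [8], and splits into two cases.

Saejung and Yotkaew [9] later became a standard reference for packaging such case distinctions into one scalar lemma. General theorems for strongly quasi-nonexpansive sequences of mappings are due to Saejung and Wongchan [10] and to Aoyama and Kohsaka [11]. A cyclic order adds a difficulty: one small residual $x_n-T_{[n]}x_n$ gives information about only one mapping, so $M$ consecutive residuals must be controlled. Such windows of residuals are used by Cegielski and Zalas [12] and by Gibali, Reich, and Zalas [13, Theorem 2.17]. The latter result assumes that vanishing residuals force the distance to the solution set to zero, which is not assumed here. See also [14, 15] for related convergence theorems.

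Can one choice of subsequence remove the case distinction and control the whole window at once?

This paper shows that it can, and so gives a short proof of [4, Theorem 10] under the conditions listed in Section 3. Lemma 3 provides a suitable subsequence along which the error tends to its limit superior. The error cannot have dropped appreciably just before such indices, so the preceding $M$ residuals all tend to zero. The theorem belongs to [4]; the contribution here is the proof.

## 2. Preliminaries

We use the following textbook facts without proof: Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and the weak closedness of closed convex sets. We also use that the projection onto a nonempty closed convex set $K$ is nonexpansive and that, for $p\in K$,

$$p=P_Kx\iff\langle x-p,y-p\rangle\le0\quad\forall y\in K. \tag{5}$$

The first two lemmas are classical, and the second is Minty's argument [16]. We include their proofs.

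**Lemma 1.** *If $A:C\to H$ is $\beta$-inverse strongly accretive and $0<\gamma<2\beta$, then $R=P_C(I-\gamma A)$ is nonexpansive and $F(R)=\mathrm{VI}(C,A)$.*

*Proof.* By (2), $\|Rx-Ry\|^2\le\|x-y\|^2-\gamma(2\beta-\gamma)\|Ax-Ay\|^2$. The second assertion is (5) with $x=p-\gamma Ap$. □

**Lemma 2.** *Let $T:C\to C$ be continuous and pseudocontractive. Then $F(T)$ is closed and convex. If $x_k\in C$, $x_k\rightharpoonup p$, and $x_k-Tx_k\to0$, then $p\in F(T)$.*

*Proof.* A point $p\in C$ is fixed if and only if

$$\langle y-Ty,y-p\rangle\ge0,\quad\forall y\in C. \tag{6}$$

Necessity follows from (3). For sufficiency, take $y=p+t(Tp-p)$, divide by $t$, and let $t\downarrow0$ to get $-\|p-Tp\|^2\ge0$. Thus $F(T)$ is closed and convex. Finally, (3) gives $\langle y-Ty,y-x_k\rangle\ge\langle x_k-Tx_k,y-x_k\rangle\to0$, so the weak limit $p$ satisfies (6). □

The next lemma sharpens Xu's lemma [7], which bounds $\limsup r_n$ by $\limsup h_n$. It says that $r_n$ and $h_n$ are large *at the same indices*. We have not seen it in this form, although truncation by positive parts is a familiar device; see, for instance, [17, Lemma 2.2].

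**Lemma 3.** *Let $t_n\in[0,1]$ with $\sum t_n=\infty$, and let real sequences $\{r_n\}$, $\{h_n\}$ satisfy $r_{n+1}\le(1-t_n)r_n+t_nh_{n+1}$. Then*

$$\limsup_{n\to\infty}r_n=\limsup_{n\to\infty}\min\{r_n,h_n\}. \tag{7}$$

*Proof.* Only "$\le$" needs proof. Let $\varepsilon$ be a real number exceeding the right side. For all large $n$, at least one of $r_{n+1}$ and $h_{n+1}$ is at most $\varepsilon$. Either bound gives

$$(r_{n+1}-\varepsilon)^+\le(1-t_n)(r_n-\varepsilon)^+,$$

where $s^+=\max\{s,0\}$. Since $\sum t_n=\infty$, it follows that $(r_n-\varepsilon)^+\to0$, so $\limsup r_n\le\varepsilon$. □

## 3. Main Result

In this section the control sequences satisfy, for some $c>0$:

1. $a_n,b_n,c_n\ge c$ and $a_n+b_n+c_n=1$;
2. $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

The weights satisfy $e_0\ge0$, $e_1,\dots,e_N>0$, and $e_0+\dots+e_N=1$. These sign conditions are implicit in [4]; see Remark 8.

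**Theorem 4** ([4, Theorem 10]). *Let $T_1,\dots,T_M:C\to C$ be Lipschitz pseudocontractive mappings, and let $L$ be the largest of their Lipschitz constants. Let $A_j:C\to H$ be $\gamma_j$-inverse strongly accretive for $j=1,\dots,N$, and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. Suppose that*

$$\mathcal F=\bigcap_{i=1}^MF(T_i)\cap\bigcap_{j=1}^N\mathrm{VI}(C,A_j)\ne\emptyset.$$

*Let $0<\gamma<2\min_j\gamma_j$, let $G=e_0I+\sum_{j=1}^Ne_jP_C(I-\gamma A_j)$, and assume that*

$$b_n+c_n\le\lambda_n\le\lambda<\frac1{\sqrt{1+L^2}+1},\quad\forall n\ge0. \tag{8}$$

*Then, for every $x_0\in C$, the sequence defined by (4) converges strongly to the unique $x^*\in\mathcal F$ such that*

$$\langle(I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal F. \tag{9}$$

*Proof.* Put $R_j=P_C(I-\gamma A_j)$. By Lemmas 1 and 2, $\mathcal F$ is the set of common fixed points of the $T_i$ and the $R_j$, and it is closed and convex. By (5), condition (9) says that $x^*=P_{\mathcal F}f(x^*)$. Hence $x^*$ exists and is unique by the contraction principle. All iterates lie in $C$ by convexity. Write

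$$\begin{gathered}r_n=\|x_n-x^*\|,\qquad z_n=a_nx_n+b_nT_{[n]}y_n+c_nGx_n,\\ D_n=\|x_n-T_{[n]}x_n\|^2+\sum_{j=1}^N\|x_n-R_jx_n\|^2.\end{gathered}$$

*Step 1. There are constants $\delta,K>0$ such that, for all $n$,*

$$\|z_n-x^*\|^2\le r_n^2-\delta D_n,\qquad\|z_n-x_n\|\le K\sqrt{D_n}. \tag{10}$$

Fix $n$ and write $x,y,z,T$ for $x_n,y_n,z_n,T_{[n]}$. Set $u=x-Tx$, $v=x-Ty$, and $w_j=x-R_jx$. Then

$$x-z=b_nv+c_n\sum_{j=1}^Ne_jw_j,\qquad\|u-v\|\le L\lambda_n\|u\|. \tag{11}$$

This gives the second inequality in (10), with $K=1+L+N$.

By (8), $\lambda<1/2$ and $\kappa:=1-2\lambda-L^2\lambda^2>0$. Since $v=\lambda_nu+(y-Ty)$ and $x-y=\lambda_nu$,

$$\langle v,x-x^*\rangle=\lambda_n\langle u,x-x^*\rangle+\langle y-Ty,y-x^*\rangle+\lambda_n\langle v-\lambda_nu,u\rangle.$$

The first two terms on the right are nonnegative by (3). Therefore, by (11),

$$2\langle v,x-x^*\rangle\ge\lambda_n\big(\|v\|^2+(1-2\lambda_n)\|u\|^2-\|u-v\|^2\big)\ge\lambda_n\big(\|v\|^2+\kappa\|u\|^2\big).$$

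Squaring $\|x-x^*-w_j\|=\|R_jx-x^*\|\le\|x-x^*\|$ gives

$$2\langle w_j,x-x^*\rangle\ge\|w_j\|^2.$$

The coefficients of $v,w_1,\dots,w_N$ in (11) have sum at most $\lambda_n$, so the Cauchy–Schwarz inequality gives

$$\|x-z\|^2\le\lambda_n\Big(b_n\|v\|^2+c_n\sum_{j=1}^Ne_j\|w_j\|^2\Big).$$

Insert these three estimates into $\|z-x^*\|^2=r_n^2-2\langle x-z,x-x^*\rangle+\|x-z\|^2$. The terms in $\|v\|^2$ cancel, leaving

$$\|z-x^*\|^2\le r_n^2-b_n\lambda_n\kappa\|u\|^2-c_n(1-\lambda_n)\sum_{j=1}^Ne_j\|w_j\|^2.$$

Thus (10) holds with $\delta=\min\{c^2\kappa,\ ce_1/2,\dots,ce_N/2\}$.

*Step 2. Choice of the subsequence.* Put $t_n=(1-\alpha)\alpha_n$ and $g=(f(x^*)-x^*)/(1-\alpha)$. Let $h_n=\langle g,x_n-x^*\rangle/r_n$, with $h_n=0$ if $r_n=0$. By (4),

$$r_{n+1}^2=\big\langle\alpha_n(f(x_n)-f(x^*))+(1-\alpha_n)(z_n-x^*)+t_ng,\ x_{n+1}-x^*\big\rangle. \tag{12}$$

Since $\|f(x_n)-f(x^*)\|\le\alpha r_n$ and $\|z_n-x^*\|\le r_n$, we obtain

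$$r_{n+1}\le(1-t_n)r_n+t_nh_{n+1},$$

which is trivially true when $r_{n+1}=0$. As $h_n\le\|g\|$, induction gives $r_n\le\max\{r_0,\|g\|\}$.

Let $\ell=\limsup r_n$. By Lemma 3 and boundedness, there are indices $n_k\to\infty$ with $\min\{r_{n_k},h_{n_k}\}\to\ell$ and $x_{n_k}\rightharpoonup p\in C$. Then $r_{n_k}\to\ell$, and

$$\langle g,p-x^*\rangle=\lim_{k\to\infty}r_{n_k}h_{n_k}\ge\ell^2. \tag{13}$$

*Step 3. The point $p$ belongs to $\mathcal F$.* The sequences $\{z_n\}$ and $\{f(x_n)\}$ are bounded, so

$$\|x_{n+1}-z_n\|=\alpha_n\|f(x_n)-z_n\|\to0. \tag{14}$$

Hence (10) gives $\delta D_n\le r_n^2-r_{n+1}^2+o(1)$. Sum this over the $M$ indices preceding $n_k$:

$$\delta\sum_{n=n_k-M}^{n_k-1}D_n\le r_{n_k-M}^2-r_{n_k}^2+o(1). \tag{15}$$

The right side has limit superior at most $\ell^2-\ell^2=0$, so the left side tends to zero. By (10) and (14), the $M$ increments $x_{n+1}-x_n$ in this window tend to zero as well.

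Given $i\in\{1,\dots,M\}$, let $m_k$ be the index in the window with $[m_k]=i$. Then $x_{m_k}-x_{n_k}\to0$, so $x_{m_k}\rightharpoonup p$. Also $D_{m_k}\to0$, so Lemma 2 gives $T_ip=p$ and $R_jp=p$ for every $j$. Thus $p\in\mathcal F$.

Now (9) gives $\langle g,p-x^*\rangle\le0$, and (13) forces $\ell=0$. □

A constant $f$ gives the anchored form of the method.

**Corollary 5.** *Under the hypotheses of Theorem 4, if $f\equiv u\in C$, then $x_n\to P_{\mathcal F}u$.*

The same proof yields the minimum-norm result [4, Theorem 15], which is the case $f\equiv0$ of the next statement.

**Theorem 6.** *Assume the hypotheses of Theorem 4, except that the contraction $f$ may map $C$ into $H$. Replace the second line of (4) by*

$$x_{n+1}=P_C\big[\alpha_nf(x_n)+(1-\alpha_n)(a_nx_n+b_nT_{[n]}y_n+c_nGx_n)\big].$$

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\mathcal F$ satisfying (9).*

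*Proof.* The iterates remain in $C$, and the formula for $x_{n+1}$ was otherwise used only in (12) and (14). By (5) with $y=x^*$, relation (12) holds with "$\le$". Since $z_n\in C$ and $P_C$ is nonexpansive, so does (14). These inequalities suffice. □

## 4. Numerical Example

The following example has two pseudocontractions that are not nonexpansive, and its error can be estimated by hand.

**Example 7.** Let $C=H=\mathbb R^4$. For $i=1,2$, let $T_i$ multiply the $i$th coordinate by $-2$ and fix the others, so that $L=2$. Let $N=1$, let $A_1$ be the projection onto the third axis, and take $\gamma=e_1=1$. Then $\mathcal F$ is the fourth axis. Choose

$$f(x)=\tfrac12\big(x+(1,1,1,1)\big),\quad\alpha_n=\tfrac2{n+3},\quad\lambda_n=\tfrac14,\quad b_n=c_n=\tfrac18,\quad a_n=\tfrac34,\quad x_0=0.$$

Theorem 4 applies, with $x^*=(0,0,0,1)$.

To check this directly, let $\sigma_n$ be any one coordinate of $(n+2)x_n$. Then

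$$\sigma_{n+1}=1+\frac{1+(n+1)\theta_n}{n+2}\,\sigma_n,$$

where $\theta_n=13/16$ for coordinate $[n]$, $\theta_n=7/8$ for the third coordinate, and $\theta_n=1$ otherwise. In the fourth coordinate $\sigma_n=n$. In each of the others $0\le\sigma_{n+2}\le2+\frac{15}{16}\sigma_n$, so $\sigma_n\le32$. Consequently,

$$\frac2{n+2}\le\|x_n-x^*\|\le\frac{56}{n+2}.$$

**Remark 8.** Only the sum of the weights $e_j$ is specified in [4]. The proof there needs $G$ to be a convex combination with $F(G)=\bigcap_j\mathrm{VI}(C,A_j)$, which is why we state the signs. Positivity of $e_1,\dots,e_N$ cannot be dropped. For example, take $C=\mathbb R$, $M=N=1$, $T_1=A_1=I$, $e_1=0$, $f\equiv1$, and $x_0=1$. Then $x_n\equiv1$, while $\mathcal F=\{0\}$.

**Remark 9.** The proof above also fills two gaps in the printed proof of [4, Theorem 10]. First, inequalities (32) and (42) there give convergence only when $\alpha<1/2$. Second, Case 2 there controls the residual at a single index supplied by Maingé's lemma, whereas the argument it borrows from Case 1 needs $M$ consecutive residuals. Inequality (15) provides them. Looking backwards from indices that nearly attain a limit superior is also an idea in the proof of Suzuki's lemma [18].

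**Remark 10.** The cyclic order enters only in Step 3. Theorems 4 and 6 therefore hold for any order in which, for some fixed $s$, every $T_i$ occurs among any $s$ consecutive steps. It suffices to use a window of length $s$ in (15).
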